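\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\veps}{\varepsilon}
\newcommand{\res}{\widehat{\varepsilon}}
\newcommand{\whk}{\widehat{K}_{T}}
\newcommand{\wW}{\widetilde{W}}
\newcommand{\wZ}{\widetilde{Z}_{T}}
\newcommand{\liml}{\overset{\mathcal{D}}{\longrightarrow}}
\newcommand{\limp}{\overset{\dP}{\longrightarrow}}
\newcommand{\op}{o_{\dP}}
\newcommand{\Op}{O_{\dP}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[A short proof for the LMC statistic]{A short proof of the limit theorems for the LMC statistic with polynomial trend}
\author{Claude}
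\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Pro\"ia's limit theorems for the stationarity statistic of Leybourne and McCabe, in an autoregression with a polynomial trend of any order. First, we observe that lagging and detrending are bounded operations for the two norms that control the statistic. This removes the autoregression path by path, under the null and under both alternatives at once. Then, Donsker's theorem for independent summands and the law of large numbers give all the limits. Finally, for a unit root at $-1$, the same reduction yields the limit distribution of the rescaled statistic for every trend. This answers a question of Pro\"ia and corrects the formula given in the absence of a trend.
\end{abstract}

\maketitle

\noindent\textbf{Notations.} The letter $L$ stands for the lag operator, $[\,\cdot\,]$ for the integer part and a prime for transposition. A sequence $(x_t)$ written without its subscript is the vector $x=(x_1,\ldots,x_T)'$, and $L^jx=(x_{1-j},\ldots,x_{T-j})'$. With $x\in\dR^T$ we associate a step function on $[0,1]$ and two norms,
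\[
F_x(s)=\sum_{t=1}^{[Ts]}x_t,\qquad \|x\|_*=\|F_x\|_\infty,\qquad \|x\|_2=\Big(\sum_{t=1}^Tx_t^2\Big)^{1/2}.
\]
Integrals without bounds are taken over $[0,1]$. For random functions, $\op$ and $\Op$ refer to the uniform norm $\|\cdot\|_\infty$.

\section{A test for stationarity and its limit theorems}
\label{SecMain}

We study a path $X_1,\ldots,X_T$ generated by
\begin{equation}
\label{Model}
\Theta(L)X_t=f(t/T)+w_t,\qquad w_t=S_t^\eta+\veps_t,\qquad S_t^\eta=\rho S_{t-1}^\eta+\eta_t,
\end{equation}
where $S_0^\eta=0$, $\rho\in\{-1,1\}$, and $\Theta(z)=1-\theta_1z-\cdots-\theta_pz^p$ does not vanish for $|z|\le1$. Each of $(\veps_t)$ and $(\eta_t)$ is a centered i.i.d.\ sequence. The two are uncorrelated, with variances $\sigma_\veps^2>0$ and $\sigma_\eta^2\ge0$. The initial values $X_{1-p},\ldots,X_0$ may be zero or any random variables not depending on $T$. Following \cite{Proia}, we write $\kappa\neq0$ when $f$ is an unknown polynomial of degree at most $r$, and $\kappa=0$ when $f=0$ and no trend is fitted. The hypotheses are
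\[
\cH_0:\ \sigma_\eta^2=0\qquad\text{and}\qquad\cH_1:\ \sigma_\eta^2>0.
\]

The LMC test for this problem is due to Leybourne and McCabe \cite{LMC}, who treated trends of degree at most one. It follows work of Nabeya and Tanaka \cite{NT} for $p=0$, and is a parametric counterpart of the KPSS test \cite{KPSS}. Related limits for detrended series appear in \cite{Stock} and \cite{Breitung}, and Busetti and Taylor \cite{BT} showed that the KPSS statistic tends to zero when a unit root at another frequency is ignored. Theorems \ref{ThmH0} and \ref{ThmH1} below, for all $p$ and $r$, are due to Pro\"ia \cite{Proia}, whose proof is the only earlier one of the complete statements that we know. That proof analyzes the residuals separately in each regime. It calls on MacNeill's limit theorem \cite{MacNeill}, on the invariance principle of Dedecker and Rio \cite{DR} for dependent sequences, and on an invariance principle for detrended integrated processes. For $\rho=-1$, it adds a martingale law of large numbers and a decomposition of polynomially weighted sums, with a limit theorem for each piece. We replace all of these by one reduction, Lemma \ref{LemRed}, whose proof uses no property of the noise. The elementary devices involved are classical. Summation by parts for regression residuals goes back to \cite{MacNeill}, see also \cite{Bischoff}. Partial sums of autoregressive residuals are compared with those of the noise in \cite{Bai}, and the algebraic treatment of linear filters is in the spirit of \cite{PS}. The simplification comes from carrying the two norms $\|\cdot\|_*$ and $\|\cdot\|_2$ through the whole construction before taking any limit. We first state the results, then describe the limiting processes and discuss the negative root. The last section contains the proofs.

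\medskip

Let $\check\theta$ be an estimator such that $\check\theta\limp\theta$, and put
\[
\check X_t=X_t-\check\theta_1X_{t-1}-\cdots-\check\theta_pX_{t-p}.
\]
For $\kappa\ne0$ and $T>r$, let $P$ be the orthogonal projection of $\dR^T$ onto the polynomials in $t$ of degree at most $r$. For $\kappa=0$, let $P=0$. With $M=I-P$, the least squares residuals are $\res=M\check X$, and the statistic is
\begin{equation}
\label{Stat}
\whk=\frac1{TQ_T}\sum_{t=1}^T\Big(\sum_{k=1}^t\res_k\Big)^2
=\frac1{Q_T}\Big(\int F_{\res}^2+\frac{F_{\res}^2(1)}{T}\Big),
\qquad Q_T=\|\res\|_2^2.
\end{equation}
Its value on the event $\{Q_T=0\}$, whose probability will tend to zero, is immaterial.

\begin{rem}
Consistency of $\check\theta$ belongs to the definition of the procedure in \cite{Proia}, where Remark 1.1 discusses the choice of an estimator. As there, nothing else is required of $\check\theta$, and in particular no rate of convergence.
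\end{rem}

In the statements, $W$ is a standard Wiener process. The other processes are defined in Section \ref{SecProc}.

\begin{thm}
\label{ThmH0}
Under $\cH_0$,
\[
\whk\liml\int_0^1B_r^2(s)\dd s\quad\text{if }\kappa\ne0,
\qquad
\whk\liml\int_0^1W^2(s)\dd s\quad\text{if }\kappa=0.
\]
\end{thm}

\begin{thm}
\label{ThmH1}
Under $\cH_1$ with $\rho=1$,
\[
\frac{\whk}{T}\liml\frac{\int_0^1C_{r,1}^2(s)\dd s}{\int_0^1W_{r,0}^2(s)\dd s}\quad\text{if }\kappa\ne0,
\qquad
\frac{\whk}{T}\liml\frac{\int_0^1W^{(1)}(s)^2\dd s}{\int_0^1W^2(s)\dd s}\quad\text{if }\kappa=0.
\]
Under $\cH_1$ with $\rho=-1$, for any $\kappa$, we have $\whk=\Op(1/T)$ and hence $\whk\limp0$.
\end{thm}

The limit of $T\whk$ for $\rho=-1$ and $\kappa\neq0$ was left open in \cite{Proia}. The following complement identifies it. It plays no part in the proof of the two theorems.

\begin{prop}
\label{PropNeg}
Under $\cH_1$ with $\rho=-1$, suppose that the pairs $(\veps_t,\eta_t)$ are i.i.d., as is the case when the two noises are independent. Let $\lambda=(1+4\sigma_\veps^2/\sigma_\eta^2)^{1/2}$, and let $\wW$ be a standard Wiener process independent of $W$. If $\kappa\ne0$, then
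\[
T\whk\liml\frac14+\frac{\int_0^1\big(\lambda B_r(s)-\wW(1)\,g_r(s)\big)^2\dd s}{4\int_0^1\wW^2(s)\dd s},
\]
where $g_r$ is the polynomial \eqref{gr}. If $\kappa=0$, the same holds with $W$ in place of $B_r$ and $0$ in place of $g_r$.
\end{prop}

\begin{proof}
See Section \ref{SecProof} for all three statements.
\end{proof}

\section{The limiting processes}
\label{SecProc}

Let $\phi=(\phi_0,\ldots,\phi_r)'$ be the vector of Legendre polynomials of degrees $0,\ldots,r$, orthonormal in $L^2[0,1]$, and let $\dot\phi$ be its derivative.

\begin{defi}[Detrending Operator]
For a bounded measurable function $F$ on $[0,1]$, set
\[
JF(s)=\int_0^sF,\qquad bF=\phi(1)F(1)-\int\dot\phi\,F,\qquad hF=F-(bF)'J\phi.
\]
\end{defi}

The maps $J$, $b$ and $h$ are linear and bounded for the uniform norm. When $F(0)=0$, the vector $bF\in\dR^{r+1}$ is $\int\phi\dd F$ integrated by parts. Thus $h$ removes from $\mathrm{d}F$ its projection onto the polynomials. It is the operator of \cite{MacNeill}, denoted by $h_r$ in \cite{Proia}.

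\begin{defi}[Processes Derived from $W$]
The integrated Wiener process, the generalized Brownian bridge, the integrated Brownian bridge and the detrended Wiener process are, in this order,
\[
W^{(1)}=JW,\qquad B_r=hW,\qquad C_{r,1}=hJW,\qquad W_{r,0}=\frac{\mathrm{d}}{\mathrm{d}s}\,C_{r,1}.
\]
\end{defi}

Since $bJW=\int\phi\,W$, the process $W_{r,0}=W-(bJW)'\phi$ is $W$ minus its orthogonal projection onto the polynomials of degree at most $r$. By Pythagoras' theorem,
\begin{equation}
\label{Pyth}
\int W_{r,0}^2=\int W^2-|bJW|^2.
\end{equation}
This is almost surely positive, because $W$ is almost surely not a polynomial. We also put
\begin{equation}
\label{gr}
g_r(s)=\phi(1)'J\phi(s).
\end{equation}
For instance, $\phi_0=1$ and $\phi_1(s)=\sqrt3\,(2s-1)$ give $g_0(s)=s$, $g_1(s)=3s^2-2s$, the Brownian bridge $B_0(s)=W(s)-sW(1)$, and
\[
B_1(s)=W(s)+s(2-3s)W(1)-6s(1-s)\int W.
\]
When $\kappa=0$, we take $\phi$ to be the empty vector. Then $b=0$, $h$ is the identity, and $B_r$, $C_{r,1}$, $W_{r,0}$, $g_r$ become $W$, $W^{(1)}$, $W$, $0$. With this convention the case $\kappa=0$ needs no separate proof.

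\section{A corrected limit for the negative unit root}
\label{SecNeg}

Take $\kappa=0$ and $\rho=-1$, and write $q=\sigma_\veps^2/\sigma_\eta^2$ and $R=\int W^2/\int\wW^2$. Proposition \ref{PropNeg} then reads
\[
T\whk\liml\frac14+\Big(q+\frac14\Big)R,
\]
whereas Proposition 1.1 of \cite{Proia} gives the limit $\frac12+qR$. These laws differ. The denominator of $R$ is unbounded and independent of its numerator, so our limit is smaller than $1/2$ with positive probability.

The discrepancy is explained by the identity
\begin{equation}
\label{Pair}
S_1^\eta+\cdots+S_t^\eta=\eta_t+\eta_{t-2}+\eta_{t-4}+\cdots\qquad(\rho=-1),
\end{equation}
where the sum runs over positive indices. It appears in \cite{Proia}, and follows by grouping the terms in pairs, since $S_k^\eta+S_{k-1}^\eta=\eta_k$. The left side alternates between two independent random walks, according to the parity of $t$. After division by $\sqrt T$ it is bounded in probability, but it does not converge as a process to a Wiener process, as the computation in \cite{Proia} requires. Boundedness is all that we use for Theorem \ref{ThmH1}. That theorem is therefore unaffected, and so is the consistency of the lower-tail test proposed in \cite{Proia}.

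\section{Proofs}
\label{SecProof}

Besides the law of large numbers, we use only Donsker's theorem, combined with the continuous mapping theorem and Slutsky's lemma. See \cite[Theorems 2.7 and 14.1]{Billingsley} and, for the vector case, \cite[Section 4.3]{Whitt}. The vector case is needed only for Proposition \ref{PropNeg}.

\begin{thm}[Donsker]
\label{ThmDonsker}
Let $(\xi_t)$ be centered i.i.d.\ random vectors with finite covariance matrix $\Sigma$. Then $F_\xi/\sqrt T$ converges in distribution, in the Skorokhod space, to a Wiener process $W_\Sigma$ with covariance $\Sigma$. Consequently $\Phi(F_\xi/\sqrt T)\liml\Phi(W_\Sigma)$ for every measurable map $\Phi$ into a Euclidean space that is continuous for the uniform norm.
\end{thm}

In particular, a real sequence of this kind with variance $\sigma^2$ satisfies
\begin{equation}
\label{Noise}
\|\xi\|_*=\Op(\sqrt T)\qquad\text{and}\qquad\|\xi\|_2^2/T\limp\sigma^2,
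\end{equation}
the second relation being the law of large numbers. We begin with a deterministic description of detrending.

\begin{lem}
\label{LemTrend}
There are numbers $\delta_T\to0$ such that, for all $x\in\dR^T$,
\[
\|F_{Mx}-hF_x\|_\infty\le\delta_T\|x\|_*
\qquad\text{and}\qquad
\Big|\,\|Px\|_2^2-\frac{|bF_x|^2}{T}\Big|\le\delta_T\|x\|_2^2.
\]
In particular, $M$ is bounded uniformly in $T$ for both norms $\|\cdot\|_*$ and $\|\cdot\|_2$.
\end{lem}

\begin{proof}
If $x$ is the $t$-th coordinate vector, then $F_x$ is the indicator of $[t/T,1]$ and $bF_x=\phi(t/T)$. By linearity, $bF_x=\sum_t\phi(t/T)x_t$ for every $x$. With $G_T=T^{-1}\sum_t\phi(t/T)\phi(t/T)'$, the least squares formula therefore gives
\[
F_{Px}(s)=(bF_x)'\,G_T^{-1}\,\frac1T\sum_{t=1}^{[Ts]}\phi(t/T),
\qquad
\|Px\|_2^2=\frac1T\,(bF_x)'\,G_T^{-1}\,bF_x.
\]
By convergence of Riemann sums, $G_T\to I$ and $T^{-1}\sum_{t=1}^{[Ts]}\phi(t/T)\to J\phi(s)$ uniformly in $s$. Both estimates follow, since $|bF_x|\le c\|x\|_*\le c\sqrt T\,\|x\|_2$ for a constant $c$. The last assertion holds because $h$ is bounded and $M$ is an orthogonal projection.
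\end{proof}

The next lemma expresses both parts of the statistic through $F_w$ and $\|w\|_2$.

\begin{lem}
\label{LemRed}
Whatever the sequence $(w_t)$ in \eqref{Model}, if $\check\theta\limp\theta$ then
\begin{align}
F_{\res}&=hF_w+\op(1)\,(1+\|w\|_*),\label{RedF}\\
Q_T&=\|w\|_2^2-|bF_w|^2/T+\op(1)\,(1+\|w\|_2^2).\label{RedQ}
\end{align}
\end{lem}

\begin{proof}
Write $1/\Theta(z)=\sum_{j\ge0}\psi_jz^j$, where the $\psi_j$ decay geometrically. The sequence $m_t=\sum_j\psi_jf((t-j)/T)$ solves $\Theta(L)m_t=f(t/T)$. It is a polynomial in $t$ of degree at most $r$, and is zero if $\kappa=0$, so $ML^im=0$ for every $i$.

Let $Y_t=X_t-m_t$ for $-p<t\le T$, and $Y_t=0$ for $t\le-p$. Then $\Theta(L)Y_t=w_t$ for $1\le t\le T$. We use this equation to define $w_t$ for $t\le0$, so that $Y_t=\sum_j\psi_jw_{t-j}$, a finite sum, for every $t\le T$. As $m_{1-p},\ldots,m_0$ are bounded in $T$, we have $a=\sum_{t\le0}|w_t|=\Op(1)$.

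Let $\|\cdot\|$ be either of our two norms. Delaying a vector and filling in with zeros does not increase its norm, and coordinate vectors have norm one. Hence $\|L^jw\|\le\|w\|+a$ for all $j\ge0$, and by the triangle inequality
\[
\|L^iY\|\le(\|w\|+a)\sum_{j\ge0}|\psi_j|\qquad(1\le i\le p).
\]
Since $M$ annihilates the trend and every $L^im$,
\[
\res-Mw=\sum_{i=1}^p(\theta_i-\check\theta_i)\,ML^iY.
\]
The uniform boundedness of $M$ now gives
\[
\|\res-Mw\|=\op(1)\,(1+\|w\|).
\]
For the norm $\|\cdot\|_*$, this and Lemma \ref{LemTrend} prove \eqref{RedF}. For $\|\cdot\|_2$, as $\|Mw\|_2\le\|w\|_2$, it gives $Q_T=\|Mw\|_2^2+\op(1)(1+\|w\|_2^2)$. Then \eqref{RedQ} follows from $\|Mw\|_2^2=\|w\|_2^2-\|Pw\|_2^2$ and Lemma \ref{LemTrend}.
\end{proof}

\medskip

\noindent\textbf{Proof of Theorem \ref{ThmH0}.} Here $w=\veps$. By \eqref{Noise} and Lemma \ref{LemRed},
\[
F_{\res}/\sqrt T=h(F_\veps/\sqrt T)+\op(1)\qquad\text{and}\qquad Q_T/T\limp\sigma_\veps^2.
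\]
Thus \eqref{Stat} and Theorem \ref{ThmDonsker} give $\whk\liml\int(hW)^2=\int B_r^2$.\qed

\medskip

\noindent\textbf{Proof of Theorem \ref{ThmH1}.} Suppose first that $\rho=1$, and let $Z_T=F_\eta/\sqrt T$, so that $S_t^\eta=\sqrt T\,Z_T(t/T)$. Since $Z_T$ is constant on each interval $[t/T,(t+1)/T)$,
\[
\|T^{-3/2}F_{S^\eta}-JZ_T\|_\infty\le\frac{\|Z_T\|_\infty}{T},
\qquad
\frac{\|S^\eta\|_2^2}{T^2}=\int Z_T^2+\frac{Z_T^2(1)}{T}.
\]
Both norms of $\veps$ are $\Op(\sqrt T)$, which is negligible at these scales. Lemma \ref{LemRed} therefore gives
\[
T^{-3/2}F_{\res}=hJZ_T+\op(1),\qquad T^{-2}Q_T=\int Z_T^2-|bJZ_T|^2+\op(1).
\]
The leading terms are continuous functions of the same process $Z_T$. By Theorem \ref{ThmDonsker} and \eqref{Pyth},
\[
\Big(T^{-3}\int F_{\res}^2,\ T^{-2}Q_T\Big)\liml\sigma_\eta^2\,\Big(\int C_{r,1}^2,\ \int W_{r,0}^2\Big).
\]
The second coordinate of the limit is almost surely positive, so \eqref{Stat} gives the limit of $\whk/T$.

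Suppose now that $\rho=-1$. By \eqref{Pair}, and by \eqref{Noise} applied to $(\eta_{2k})$, $(\eta_{2k-1})$ and $(\veps_k)$, we have $\|w\|_*=\Op(\sqrt T)$. Lemma \ref{LemRed} gives
\begin{equation}
\label{Neg}
\|\res\|_*^2=\Op(T)\qquad\text{and}\qquad Q_T=(1+\op(1))\,\|w\|_2^2+\Op(1).
\end{equation}
At even times, $S_{2k}^\eta=\sum_{j=1}^k(\eta_{2j}-\eta_{2j-1})$ is a random walk with centered i.i.d.\ steps. With $n=[T/2]$, Theorem \ref{ThmDonsker} shows that
\[
\frac{\|S^\eta\|_2^2}{n^2}\ge\frac1{n^2}\sum_{k=1}^n(S_{2k}^\eta)^2\liml2\sigma_\eta^2\int W^2,
\]
and this limit is almost surely positive. As $\|w\|_2\ge\|S^\eta\|_2-\|\veps\|_2$ and $\|\veps\|_2=\Op(\sqrt T)$, we obtain $T^2/Q_T=\Op(1)$. Hence $\whk\le\|\res\|_*^2/Q_T=\Op(1/T)$.\qed

\medskip

The two theorems are now proved. It remains to establish the complement.

\medskip

\noindent\textbf{Proof of Proposition \ref{PropNeg}.} We use the usual change of sign for a root at $-1$, see \cite{CW}. Let $v=2\veps+\eta$, whose entries have variance $\lambda^2\sigma_\eta^2$, and set
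\[
V_T=\frac{F_v}{\sqrt T},\qquad \wZ(s)=\frac1{\sqrt T}\sum_{t=1}^{[Ts]}(-1)^t\eta_t,\qquad e_T(s)=(-1)^{[Ts]}.
\]
Then $S^\eta_{[Ts]}=\sqrt T\,e_T(s)\wZ(s)$. Summing $S_k^\eta+S_{k-1}^\eta=\eta_k$ gives $2F_{S^\eta}(s)=F_\eta(s)+S^\eta_{[Ts]}$, whence
\begin{equation}
\label{Split}
2F_w/\sqrt T=V_T+e_T\wZ.
\end{equation}
The vectors $(v_{2k-1}+v_{2k},\ \eta_{2k}-\eta_{2k-1})$ are centered and i.i.d. Their coordinates are uncorrelated, with variances $2\lambda^2\sigma_\eta^2$ and $2\sigma_\eta^2$. An unpaired term is negligible, since finite variances imply $\max_{t\le T}(|v_t|+|\eta_t|)=\op(\sqrt T)$. By Theorem \ref{ThmDonsker},
\begin{equation}
\label{Joint}
(V_T,\wZ)\liml\sigma_\eta\,(\lambda W,\wW).
\end{equation}

Pairing consecutive intervals of length $1/T$ shows that, for any bounded measurable $H$,
\[
\Big|\int e_TH\Big|\le\sup_{|s-u|\le1/T}|H(s)-H(u)|+\frac{\|H\|_\infty}{T}.
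\]
Thus $\int e_TH_T=\op(1)$ whenever $H_T$ converges in distribution to a continuous process. Let $T\to\infty$ with a fixed parity. Taking $H_T=\dot\phi_j\wZ$ for $0\le j\le r$, we get $b(e_T\wZ)=(-1)^T\phi(1)\wZ(1)+\op(1)$. By \eqref{RedF} and \eqref{Split},
\[
2F_{\res}/\sqrt T=A_T+e_T\wZ+\op(1),\qquad A_T=hV_T-(-1)^T\wZ(1)\,g_r.
\]
Now square and integrate. The cross term is negligible, by the choice $H_T=A_T\wZ$, so
\[
\frac4T\int F_{\res}^2=\int A_T^2+\int\wZ^2+\op(1).
\]
Moreover $T^{-2}Q_T=T^{-2}\|S^\eta\|_2^2+\op(1)=\int\wZ^2+\op(1)$, by \eqref{Neg} and \eqref{Noise}. Substituting in \eqref{Stat},
\[
T\whk=\frac14+\frac{\int A_T^2}{4\int\wZ^2}+\op(1).
\]
Along even $T$, \eqref{Joint} gives the announced limit. Along odd $T$, it gives the same expression with $-\wW$ in place of $\wW$, which has the same law.\qed

\end{document}
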